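# Store-Specific Assortments with Product Constraints: Beyond the 1 − 1/e Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with $m$ stores chooses an assortment for each of them. Every product can reach only a limited number of stores, and every store can carry only a limited number of products. For multinomial logit demand, Çetin and Martínez-de-Albéniz (2025) proved that this problem is NP-hard and gave a $1/m$-approximation. General methods for combinatorial auctions yield $1-1/e-\varepsilon\approx0.632$. We give a deterministic polynomial-time algorithm with guarantee $1/(1+e^{1/e-1})-\varepsilon$, which exceeds $0.6529$ for small $\varepsilon$. It allows arbitrary store-specific revenues and preference weights, product supplies and store capacities. The algorithm rounds one linear program in two ways, and we show that the loss of the first rounding is covered by the revenue of the second. We also prove that, for each fixed $q$, approximation within $1-1/(250\sqrt q)$ is NP-hard when every product can reach $q$ stores. A standard sampling argument matches the order of this loss.

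**Key words:** assortment planning, product allocation, multinomial logit, approximation algorithms, configuration linear program

## 1. Introduction

A product in short supply links the assortment decisions of a retail chain. Sending it to one store withholds it from another, and its contribution in either store depends on what else is offered there. Çetin and Martínez-de-Albéniz (2025) documented this situation at an apparel retailer and modeled it as an assortment problem over a network of $m$ stores. They showed that the problem is NP-hard under multinomial logit (MNL) demand. Their general guarantee, obtained by serving only the best store, is a fraction $1/m$ of the optimal revenue.

A constant guarantee is within reach of known methods. One can solve a linear program over entire assortments, draw an assortment for each store, and resolve conflicts product by product. This yields $1-1/e-\varepsilon$. We have not seen that consequence stated for the present model, but we regard it as the benchmark to beat. The known ways past $1-1/e$ for submodular valuations do not apply, because MNL revenue is not submodular, even if a store may discard products.

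Our main result (Theorem 2) is a deterministic algorithm for MNL demand with guarantee $\alpha-\varepsilon$, where
$$\alpha=\frac{1}{1+e^{1/e-1}}=0.65297\ldots$$
It places no restriction on the nonnegative revenues and preference weights, on the supplies, or on the capacities.

The algorithm takes the better of two roundings. The first draws each store's lucrative assortments more often than the linear program prescribes. It loses an amount $\eta_s$ at store $s$, which is small when the revenues of the store's candidate assortments are widely spread. The second rounds the product-store marginals directly and creates no conflicts. We prove that it earns essentially $e^{1-1/e}\eta_s$ or more at the same store. A weighted average of the two bounds eliminates $\eta_s$. The main technical step is a pricing inequality for MNL revenue (Lemma 3).

We also strengthen the hardness result. For every fixed $q$, a relative loss of $1/(250\sqrt q)$ is unavoidable when all products have supply $q$, unless P = NP (Theorem 1). In particular, there is no polynomial-time approximation scheme. Independent sampling loses at most $1/\sqrt{2\pi q}+\varepsilon$ when all supplies are at least $q$ (Theorem 3), so the best achievable loss has order $1/\sqrt q$.

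Section 2 reviews related work and §3 states the model. The results are in §4, and §5 concludes. Proofs are collected in Appendix A.

## 2. Literature Review

Our work draws on assortment planning for the structure of a single store, and on allocation problems for the treatment of the network.

### 2.1. Assortment planning

For one MNL store, Talluri and van Ryzin (2004) show that a revenue-ordered assortment is optimal. Rusmevichientong et al. (2010) solve the problem with a capacity, using a threshold description of revenue on which we also rely. Désir et al. (2022) give approximation schemes for knapsack constraints by rounding and dynamic programming, and we solve our relaxation in that manner.

The closest work is Çetin and Martínez-de-Albéniz (2025), whose model we adopt. Besides the $1/m$ guarantee, they bound the loss from rounding a continuous relaxation by a product of instance-dependent factors. Barré et al. (2023) link several MNL assortments through lower bounds on product exposure, whereas our constraints are upper bounds. El Housni and Hennebelle (2026) prove a tight factor $1/2$ for an MNL assortment whose products are available independently, and apply it to several matching and customization problems.

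### 2.2. Allocation problems

The best revenue that an MNL store can obtain from a set of products is a maximum of additive functions. For such valuations, rounding the configuration linear program gives $1-1/e$ (Dobzinski and Schapira 2006, Feige 2009; see also Fleischer et al. 2011). For submodular valuations with demand queries, Feige and Vondrák (2010) improve this factor slightly, and Wu and Liu (2026) reach $0.64443$. Both combine several roundings of one fractional solution, as we do. Their results do not cover MNL revenue, and ours does not cover general submodular valuations.

Our second rounding is that of Shmoys and Tardos (1993). Feng and Li (2024), building on Barman et al. (2018), show that for additive valuations it loses at most $1/e$ in expected logarithmic value. Our Lemma 4 is an MNL counterpart of their result. Two difficulties are new: MNL products have no fixed values by which to sort them, and they draw demand away from one another.

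The factor in Theorem 3 is the correlation gap of a uniform matroid (Yan 2011). Barman et al. (2021) prove tight bounds of this kind for concave coverage problems. Our hardness proof uses stores that choose between one large product and many small ones, a device employed by Chakrabarty and Goel (2010) for budgeted allocation and generalized assignment.

## 3. Problem Formulation

Let $J=\{1,\dots,n\}$ be the products and $S=\{1,\dots,m\}$ the stores. In store $s$, product $j$ has rational revenue $r_{js}\ge0$ and rational preference weight $v_{js}\ge0$. We absorb market sizes into the revenues and scale the positive no-purchase weights to one. Assortment $A$ then earns
$$f_s(A)=\frac{\sum_{j\in A}r_{js}v_{js}}{1+\sum_{j\in A}v_{js}}$$
in store $s$. Given positive integer supplies $q_j$ and capacities $k_s$, the problem is
$$R^{OPT}=\max\Big\{\sum_{s\in S}f_s(A_s)\ :\ |A_s|\le k_s\ \ \forall s,\quad |\{s:j\in A_s\}|\le q_j\ \ \forall j\Big\}.\tag{1}$$

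A store need not display everything it receives, so we define $F_s(A)=\max_{T\subseteq A}f_s(T)$. The maximum is attained by a revenue-ordered subset. For $t\ge0$, let
$$b_{js}(t)=v_{js}(r_{js}-t)^+,\qquad b_s(A,t)=\sum_{j\in A}b_{js}(t).$$
We call $b_{js}(t)$ the *bid* of product $j$ at level $t$. It is convex and nonincreasing in $t$. The inequality $f_s(T)\ge t$ is equivalent to $\sum_{j\in T}v_{js}(r_{js}-t)\ge t$. Maximizing over $T\subseteq A$, and noting that $b_s(A,t)-t$ is continuous and strictly decreasing, we obtain
$$F_s(A)\ge t\iff b_s(A,t)\ge t,\qquad\text{and}\qquad b_s(A,F_s(A))=F_s(A).\tag{2}$$

The function $F_s$ is not submodular. Let product 1 have $(r,v)=(1,M)$, and let products 2 and 3 have $(r,v)=(M,1/M)$. As $M\to\infty$, its values on $\{1\}$, $\{1,2\}$ and $\{1,3\}$ tend to 1, while its value on $\{1,2,3\}$ tends to 2.

Throughout, we write $\ln^+u=\max\{\ln u,0\}$, with $\ln^+0=0$, and $p(A)=\sum_{j\in A}p_j$ for a vector $p$. We also set
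$$\kappa=e^{1-1/e},\qquad\text{so that}\qquad\alpha=\frac{\kappa}{1+\kappa}.$$

## 4. Analytical Results

### 4.1. Tractability

The hardness proof of Çetin and Martínez-de-Albéniz (2025) is a reduction from Partition, which leaves room for an approximation scheme. Our first result excludes one at every fixed level of supply.

**Theorem 1. (Tractability).** *Fix an integer $q\ge1$. It is NP-hard to approximate (1) within a factor $1-1/(250\sqrt q)$. This holds even if $q_j=q$ for all $j$, store capacities are absent, and each product has the same revenue in all stores.*

The proof is a reduction from Max-Cut. Each shared product is of interest to about $2q$ stores, and revenue is lost in proportion to the difference between $q$ and the number of these stores that make use of it.

### 4.2. A Solution Approach Based on a Configuration Relaxation

Allowing fractional amounts of a product in the MNL formula can overstate $R^{OPT}$ by a factor approaching $m$. This happens with a single product of unit supply and very large weight. We therefore let each store choose a distribution over the assortments $C$ with $|C|\le k_s$:
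$$R^{LP}=\max_{y\ge0}\Big\{\sum_{s,C}y_{sC}f_s(C)\ :\ \sum_Cy_{sC}=1\ \ \forall s,\quad\sum_s\sum_{C\ni j}y_{sC}\le q_j\ \ \forall j\Big\}.\tag{3}$$
Clearly $R^{LP}\ge R^{OPT}$. From now on, $1/\varepsilon\ge5$ is an integer, and "polynomial" refers to the input length and $1/\varepsilon$.

**Lemma 1. (Solving the relaxation).** *A feasible solution of (3) with polynomial support and value at least $(1-2\varepsilon)R^{LP}$ can be found in polynomial time.*

Fix this solution $y$, and define
$$x_{js}=\sum_{C\ni j}y_{sC},\qquad R_s=\sum_Cy_{sC}f_s(C),\qquad\Lambda_s(\eta)=\sum_Cy_{sC}\ln^+\frac{f_s(C)}{\eta}.$$
Stores with $R_s=0$ receive nothing and are removed.

Our first rounding, *tilted sampling*, lets store $s$ draw $C$ with probability $y_{sC}L_{sC}$, for chosen multipliers $L_{sC}$. Each product then goes to those requesting stores in which it earns most.

**Lemma 2. (Tilted sampling).** *Let $L_{sC}\ge0$ be rational, with $\sum_Cy_{sC}L_{sC}\le1$ for every $s$. One can find, in deterministic polynomial time, a feasible allocation with revenue at least*
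$$\sum_{s,C}y_{sC}\,(1-e^{-L_{sC}})\,f_s(C).$$

The choice $L\equiv1$ gives the benchmark $1-1/e$. We instead take $L_{sC}=\ln^+(f_s(C)/\eta_s)$, where $\Lambda_s(\eta_s)=1$. Assortment $C$ then contributes $y_{sC}(f_s(C)-\eta_s)^+$, so store $s$ contributes at least $R_s-\eta_s$. If all its assortments earn the same amount, then $\eta_s=R_s/e$ and nothing has been gained. The second rounding deals with this case.

### 4.3. Results under MNL Demand

**A pricing inequality.** Fix a store and drop its index. Given a level $\theta>0$, assign to product $j$ the price
$$p_j=\sup_{t\ge\theta}\ \ln\frac t\theta\cdot\min\Big\{1,\frac{b_j(t)}t\Big\}.\tag{4}$$
These prices are used only in the analysis. They bound the logarithmic revenue of every assortment from above. The bound is nearly attained by any set whose bids, apart from one, sum to at most $\theta$.

**Lemma 3. (Pricing).** *The prices (4) have the following properties.*

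*(a) Every $C\subseteq J$ satisfies $p(C)\ge\ln^+(f(C)/\theta)$.*

*(b) If $F(A)<\theta$, then $p(A)\le F(A)/(e\theta)$.*

*(c) If $F(A)\ge\theta$ and $b(A\setminus\{h\},\theta)\le\theta$ for some $h\in A$, then*
$$p(A)\le\ln\frac{F(A)}\theta+\frac1e.$$

**Ordered rounding.** Our second rounding sorts the products of each store by their bids at a level $\theta_s$. It then rounds $x$ so that each initial segment of this order receives its fractional count, rounded up or down. We choose $\theta_s$ by a fixed-point condition which ensures that Lemma 3 applies to every outcome.

**Lemma 4. (Ordered rounding).** *Given any rational numbers $\eta_s>0$, one can find, in deterministic polynomial time, a feasible allocation with revenue at least*
$$\kappa\sum_s\eta_s\Lambda_s(\eta_s).$$

**A performance guarantee.** When $\Lambda_s(\eta_s)=1$, the two roundings earn at least $\sum_s(R_s-\eta_s)$ and $\kappa\sum_s\eta_s$, respectively. With weights $\alpha$ and $1-\alpha=\alpha/\kappa$, the average of these amounts is $\alpha\sum_sR_s$. This gives our main result. Appendix A.6 states the algorithm in finite precision.

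**Theorem 2. (A guarantee beyond $1-1/e$).** *Under MNL demand, for every $\varepsilon>0$, a deterministic algorithm running in time polynomial in the input length and $1/\varepsilon$ finds a feasible solution of (1) with revenue at least*
$$\Big(\frac1{1+e^{1/e-1}}-\varepsilon\Big)R^{LP}.$$
*In particular, (1) admits a deterministic polynomial-time $0.6529$-approximation, and $R^{OPT}\ge\alpha R^{LP}$ on every instance.*

**The role of supply.** Theorem 2 matters when some products can reach only one store. If no product is that scarce, untilted sampling already gives a better bound. The argument is standard, and we include it because it complements Theorem 1.

**Theorem 3. (Ample supply).** *Under MNL demand, if $q_j\ge q$ for all $j$, a deterministic polynomial-time algorithm obtains revenue at least $(1-1/\sqrt{2\pi q}-\varepsilon)R^{LP}$.*

**Corollary 1.** *Unless P = NP, the best polynomial-time approximation factor for (1) with all supplies at least $q$ is $1-\Theta(1/\sqrt q)$.*

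For example, the T-shirt data of Çetin and Martínez-de-Albéniz (2025) have $m=81$ and $q_j\ge13$. For small $\varepsilon$, the guarantee on such instances exceeds $0.88$, compared with $1/81$.

## 5. Conclusion

Under MNL demand, store-specific assortments with product constraints can be approximated within $0.6529$, whatever the size of the network. This passes the factor $1-1/e$ that general allocation methods provide. A constant loss is unavoidable unless P = NP, and it decreases as $1/\sqrt q$ with the minimum supply $q$.

We do not claim that $\alpha$ is optimal, and the exact threshold remains open. Lemma 3 relies on the identity (2), so our proof does not cover mixtures of MNL models. The practical performance of the two roundings also remains to be tested.

## A. Appendix: Proofs and Formulations

### A.1. Proof of Theorem 1

Håstad (2001) proved that it is NP-hard to approximate Max-Cut within any constant factor greater than $16/17$. Let $G$ be an instance, possibly with parallel edges, and let $\delta^*\le1/2$ be the least fraction of edges that a cut leaves uncut. A cut that leaves at most a fraction $\delta^*+0.025$ uncut has at least $0.95>16/17$ of the optimal value. It therefore suffices to find such a cut.

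**Step 1: The instance.** Let $H$ consist of $2d$ disjoint copies of $G$, and create one store for each vertex of $H$. Let $N=|E(H)|^q$, and let $M$ be a large integer. There are two kinds of products, all with supply $q$.

- Each ordered $q$-tuple of edges of $H$ is a *shared* product with revenue $M/N$. Its weight is $1/M$ at the endpoints of these edges, and zero elsewhere.
- Each store $u$ has a *private* product with revenue $\rho_u=q\deg(u)/(2|E(H)|)$. Its weight is $M$ at $u$, and zero elsewhere.

Suppose that store $u$ carries $\ell\le N$ shared products of positive weight. Without its private product, it earns $(\ell/N)/(1+\ell/M)$, which lies between $\ell/N-N/M$ and $\ell/N$. With its private product, it earns at most $\rho_u+1/M$, and at least $\rho_u-q/M$ if $\ell=0$.

**Step 2: Revenue as a discrepancy.** Let $U$ be the set of stores that do not carry their private product. Draw a uniformly random $q$-tuple of edges. Let $Z$ be the number of its $2q$ endpoints that lie in $U$, counted with multiplicity, and let $Z'$ be the number of distinct ones. By Step 1, the best revenue compatible with $U$ is within $|V(H)|(N+q)/M$ of
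$$\sum_{u\notin U}\rho_u+\mathbb E\min\{q,Z'\}.$$
The first term equals $\frac12\mathbb E(2q-Z)$. Moreover, $Z'=Z$ unless two of the edges lie in the same copy of $G$, an event of probability at most $q^2/(4d)$.

Put $\sigma=10^{-4}$, and choose a constant $d$ and a polynomially bounded $M$ such that $q^3/(4d)+|V(H)|(N+q)/M\le\sigma$. Since $\min\{q,Z\}=(q+Z-|Z-q|)/2$, the best revenue compatible with $U$ is within $\sigma$ of
$$\frac{3q}2-\frac12\,\mathbb E|Z-q|.\tag{5}$$

**Step 3: Discrepancy and cuts.** Write $Z-q=\chi_1+\dots+\chi_q$, where $\chi_i$ equals $1$, $0$ or $-1$ according as the $i$-th edge has two, one or no endpoints in $U$. These variables are independent and identically distributed. The probability $\delta(U)=\mathbb P(\chi_i\ne0)$ is the fraction of edges of $H$ that $U$ leaves uncut.

Let $D(\delta)$ be the value of $\mathbb E|\sum_i\chi_i|$ when $\mathbb P(\chi_i=1)=\mathbb P(\chi_i=-1)=\delta/2$. We claim that
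$$\mathbb E|Z-q|\ge D(\delta(U)).$$
Conditional on $\ell$ nonzero terms, the expectation is $\mathbb E|2\,\mathrm{Bin}(\ell,\beta)-\ell|$ for some $\beta\in[0,1]$. This expression is symmetric about $\beta=1/2$. It is also convex in $\beta$, because its second derivative is a nonnegative combination of second differences of a convex function. It is thus smallest at $\beta=1/2$, which proves the claim.

Let $Y$ be a sum of $q-1$ of the symmetric variables. For integer $Y$, we have $\frac12(|Y+1|+|Y-1|)-|Y|=\mathbf 1\{Y=0\}$. Hence $D'(\delta)=q\,\mathbb P(Y=0)\ge0$. For $\delta\le1/2$,
$$\mathbb P(Y=0)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\delta+\delta\cos\phi)^{q-1}d\phi\ \ge\ \frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2q-2}\frac\phi2\,d\phi=\binom{2q-2}{q-1}4^{1-q}\ge\frac1{2\sqrt q}.$$
So $D$ is nondecreasing on $[0,1]$, and $D'\ge\sqrt q/2$ on $[0,1/2]$.

**Step 4: Recovering a cut.** Use one side of an optimal cut in $d$ copies of $G$, and the other side in the remaining copies. The variables $\chi_i$ are then symmetric, so (5) gives
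$$R^{OPT}\ge\frac{3q}2-\frac12D(\delta^*)-\sigma.$$
Now take an allocation with revenue at least $(1-1/(250\sqrt q))R^{OPT}$, and let $U$ be its set. Comparing with (5) and using Step 3, we get
$$D(\delta(U))-D(\delta^*)\le\frac{3\sqrt q}{250}+4\sigma.$$
Therefore
$$\min\{\delta(U),1/2\}-\delta^*\le\frac6{250}+8\sigma<0.025.$$
In some copy of $G$, the set $U$ leaves at most a fraction $\delta(U)$ of the edges uncut. A greedy cut leaves at most half uncut. The better of these two cuts is the required one. □

### A.2. Proof of Lemma 1

For each store $s$, every positive value of $f_s$ lies between
$$\frac{\min\{r_{js}v_{js}:r_{js}v_{js}>0\}}{1+\sum_jv_{js}}\qquad\text{and}\qquad\sum_jr_{js}v_{js}.$$
Hence there is a geometric grid of polynomial size that meets $[(1-\varepsilon)f_s(C),f_s(C)]$ whenever $f_s(C)>0$.

Let $K=n/\varepsilon$. For a grid point $t$, call $(s,t,C)$ *admissible* if $|C|\le k_s$, every $j\in C$ has $r_{js}>t$, and
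$$\sum_{j\in C}\lceil Kb_{js}(t)/t\rceil\ge K.$$
Consider the variant of (3) that has one variable for each admissible triple, with objective coefficient $t$, and whose store constraints are inequalities.

If $f_s(C)\ge t$, then $(s,t,\{j\in C:r_{js}>t\})$ is admissible by (2). The variant therefore has value at least $(1-\varepsilon)R^{LP}$. Conversely, an admissible triple satisfies
$$\sum_{j\in C}v_{js}(r_{js}-t)\ge t\,\frac{K-n}K=(1-\varepsilon)t,$$
which implies $f_s(C)\ge(1-\varepsilon)t$. An optimal solution of the variant, completed with empty assortments, thus has value at least $(1-\varepsilon)^2R^{LP}$ in (3).

The dual of the variant has nonnegative variables $\mu_s,\lambda_j$ and constraints $\mu_s+\lambda(C)\ge t$. For fixed $s$ and $t$, dynamic programming minimizes $\lambda(C)$ exactly over admissible sets. Its state records the number of products examined, the number selected, and the rounded sum capped at $K$. The dual can therefore be separated in polynomial time. The ellipsoid method then yields an optimal primal solution of polynomial support (Grötschel et al. 1988). □

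### A.3. Proof of Lemma 2

For $j\in C$, define the share $\pi_{jsC}=r_{js}v_{js}/(1+\sum_{i\in C}v_{is})$. The shares of $C$ sum to $f_s(C)$, and $f_s(T)\ge\sum_{j\in T}\pi_{jsC}$ for every $T\subseteq C$.

Each store independently draws $C$ with probability $y_{sC}L_{sC}$, and draws the empty set with the remaining probability. Product $j$ goes to the $q_j$ requesting stores with the largest shares, or to all requesting stores if there are fewer. This allocation is feasible. Its revenue is at least the sum of the retained shares, which is
$$\Phi=\sum_j\int_0^\infty\min\{N_j(z),q_j\}\,dz.\tag{6}$$
Here $N_j(z)$ counts the stores that request $j$ with a share greater than $z$.

Fix $j$ and $z$. Let $I$ be the set of pairs $(s,C)$ with $j\in C$ and $\pi_{jsC}>z$. Then $N_j(z)$ is a sum of independent Bernoulli variables, with mean $\mu=\sum_Iy_{sC}L_{sC}$. Place each counted store independently in one of $q_j$ boxes, chosen uniformly. At most $\min\{N_j(z),q_j\}$ boxes are occupied, and each box is empty with probability at most $e^{-\mu/q_j}$. Hence
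$$\mathbb E\min\{N_j(z),q_j\}\ge q_j(1-e^{-\mu/q_j})\ge\sum_Iy_{sC}(1-e^{-L_{sC}}).$$
The last step is Jensen's inequality for the concave function $1-e^{-u}$. Its weights are $y_{sC}/q_j$, which sum to at most one by (3), and the remaining weight is placed at $u=0$. Integrating over $z$ and summing over $j$ shows that $\mathbb E\Phi$ is at least the claimed amount.

The integrand in (6) changes at polynomially many values of $z$. Given the draws of any subset of stores, the distribution of each $N_j(z)$ can be computed exactly by convolution. We may therefore fix the draws one store at a time without decreasing the conditional expectation of $\Phi$. □

### A.4. Proof of Lemma 3

Dividing all revenues by $\theta$, we may assume that $\theta=1$. Since $b_j$ is nonincreasing and $\ln t/t\le1/e$,
$$p_j\le b_j(1)/e\qquad\text{for all }j.\tag{7}$$

**Part (a).** Let $t=f(C)$. There is nothing to prove if $t\le1$. Otherwise, $b(C,t)\ge t$ by (2), so $\sum_{j\in C}\min\{1,b_j(t)/t\}\ge1$. Using this $t$ in (4) gives $p(C)\ge\ln t$.

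**Part (b).** Write $F=F(A)<1$. By (7) and (2),
$$p(A)\le b(A,1)/e\le b(A,F)/e=F/e.$$

**Part (c).** Write $F=F(A)\ge1$ and $T=A\setminus\{h\}$. By hypothesis and (7), $p(T)\le1/e$. We are done if $p_h\le\ln F$, so suppose that $p_h>\ln F$.

Levels $t\le F$ contribute at most $\ln F$ to the supremum in (4). Hence
$$p_h\le b_h(F)\sup_{t>F}\frac{\ln t}t,$$
and $b_h(F)\le F$ by (2). If $F\ge e$, the right-hand side is at most $\ln F$, a contradiction. We conclude that
$$F<e\qquad\text{and}\qquad p_h\le b_h(F)/e.\tag{8}$$

Next we show that every product $j$ satisfies
$$p_j\le\frac{b_j(F)}e+\frac{\ln F}4\,b_j(1).\tag{9}$$
For $t\ge F$, we have $b_j(t)\ln t/t\le b_j(F)/e$. For $1\le t<F$, convexity of $b_j$ gives
$$b_j(t)\le b_j(F)+\frac{F-t}{F-1}\,b_j(1).$$
Furthermore, using $\ln t\le t-1$ and $t+F/t\ge2\sqrt F$,
$$\frac{\ln t}t\cdot\frac{F-t}{F-1}\le\frac{F+1-t-F/t}{F-1}\le\frac{\sqrt F-1}{\sqrt F+1}=\tanh\frac{\ln F}4\le\frac{\ln F}4.$$
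The last two displays, together with $\ln t/t\le1/e$, prove (9).

Now add (8) to the sum of (9) over $T$. Since $b(A,F)=F$ and $b(T,1)\le1$, we obtain
$$p(A)\le\frac Fe+\frac{\ln F}4.$$
Concavity of the logarithm gives $F-1\le(e-1)\ln F$ on $[1,e]$. Therefore
$$p(A)\le\frac1e+\Big(\frac{e-1}e+\frac14\Big)\ln F\le\frac1e+\ln F.\qquad\square$$

### A.5. Proof of Lemma 4

**Step 1: Choosing the levels.** For each store, define
$$g_s(t)=\int_0^\infty\Big\lfloor\sum_{j:\,b_{js}(t)>z}x_{js}\Big\rfloor dz.$$
This function is nonincreasing. It is continuous, since changing every bid by at most $\delta$ changes it by at most $n\delta$. It is linear on any interval on which the bids are linear and their order is fixed, so it is piecewise linear with $O(n^2)$ rational breakpoints.

Let $\theta_s$ be the smallest $t\ge\eta_s$ with $g_s(t)\le t$. It can be computed exactly in polynomial time, and it satisfies
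$$g_s(\theta_s)\le\theta_s,\qquad\text{with equality if }\theta_s>\eta_s.\tag{10}$$

**Step 2: Rounding.** For each store $s$, sort the products in nonincreasing order of $b_{js}(\theta_s)$. Consider the polytope of all $X\in[0,1]^{J\times S}$ such that $\sum_sX_{js}\le q_j$ for every $j$, and
$$\Big\lfloor\sum_{j\in P}x_{js}\Big\rfloor\le\sum_{j\in P}X_{js}\le\Big\lceil\sum_{j\in P}x_{js}\Big\rceil\tag{11}$$
for every store $s$ and every initial segment $P$ of its order.

The constraint sets form two laminar families, one for products and one for stores. The constraint matrix is therefore totally unimodular, and the polytope is integral (see Budish et al. 2013). It contains $x$, so we can write $x$ in polynomial time as a convex combination of polynomially many integral points (Grötschel et al. 1988).

Draw a point from this combination, and let $A_s$ be the set that it assigns to store $s$. Then $\mathbb P(j\in A_s)=x_{js}$. The supplies are respected, and (11) with $P=J$ gives $|A_s|\le k_s$. Each store displays the best subset of $A_s$ and earns $F_s(A_s)$.

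**Step 3: Properties of every outcome.** Fix a store and drop its index. Let $N(z)$ be the number of products in $A$ whose bid at level $\theta$ exceeds $z$. The set $\{j:b_j(\theta)>z\}$ is an initial segment. By (11), $N(z)$ is either the integrand of $g(\theta)$ at $z$, or that integrand plus one. If $A$ is nonempty, let $h$ be its product of largest bid. Then
$$b(A,\theta)=\int_0^\infty N(z)\,dz\ge g(\theta),\qquad b(A\setminus\{h\},\theta)=\int_0^\infty(N(z)-1)^+dz\le g(\theta)\le\theta.\tag{12}$$
The first relation also holds when $A$ is empty.

With the prices (4), we claim that every outcome satisfies
$$\ln\frac\theta\eta+p(A)\le\frac{F(A)}{\kappa\eta}.\tag{13}$$

Suppose first that $F(A)\ge\theta$. By (12), Lemma 3(c) applies, and the left-hand side is at most $\ln(F(A)/\eta)+1/e$. Now use $\ln u+1/e\le u/\kappa$, which is a rearrangement of $\ln(u/\kappa)\le u/\kappa-1$.

Suppose next that $F(A)<\theta$. Then (2) and (12) give $g(\theta)\le b(A,\theta)<\theta$, so $\theta=\eta$ by (10). Lemma 3(b) and $\kappa<e$ yield (13).

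**Step 4: Taking expectations.** Since $\theta\ge\eta$, Lemma 3(a) gives, for every $C$,
$$\ln^+\frac{f(C)}\eta\le\ln\frac\theta\eta+\ln^+\frac{f(C)}\theta\le\ln\frac\theta\eta+p(C).$$
The distribution $y$ and the random set $A$ have the same marginals $x$. By (13),
$$\Lambda(\eta)\le\ln\frac\theta\eta+\sum_jp_jx_j=\mathbb E\Big[\ln\frac\theta\eta+p(A)\Big]\le\frac{\mathbb E\,F(A)}{\kappa\eta}.$$
Summing over stores, the expected revenue is at least $\kappa\sum_s\eta_s\Lambda_s(\eta_s)$. The best point in the convex combination earns at least this much. □

### A.6. The Algorithm and Proof of Theorem 2

**Algorithm 1** *Tilted Sampling and Ordered Rounding*

1. Compute $y$ by Lemma 1, and remove the stores with $R_s=0$.
2. For each store $s$, try $\eta=\varepsilon R_s(1+\varepsilon)^i$ for $i=0,1,2,\dots$ For each trial value and each $C$ in the support of $y$, compute a rational $L_{sC}\ge0$ with
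$$\ln^+(f_s(C)/\eta)-\varepsilon\le L_{sC}\le\ln^+(f_s(C)/\eta).$$
Stop at the first trial with $\sum_Cy_{sC}L_{sC}\le1$. Keep its multipliers, and call its value $\eta_s$.
3. Apply Lemma 2 with these multipliers, and apply Lemma 4 with the numbers $\eta_s$.
4. Return the allocation with the larger revenue.

Since $\ln^+u\le u/e$, we have $\Lambda_s(\eta)\le1/e$ whenever $\eta\ge R_s$. Step 2 therefore stops after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ trials, with $\eta_s\le2R_s$. The algorithm is deterministic and runs in polynomial time.

Let $R^{I}$ and $R^{II}$ be the revenues of the two allocations. The function $1-e^{-u}$ is 1-Lipschitz for $u\ge0$, and $t(1-e^{-\ln^+(t/\eta)})=(t-\eta)^+\ge t-\eta$. Lemmas 2 and 4 thus give
$$R^{I}\ge\sum_s\big[(1-\varepsilon)R_s-\eta_s\big],\qquad R^{II}\ge\kappa\sum_s\eta_s\Lambda_s(\eta_s).$$
Consequently,
$$\max\{R^I,R^{II}\}\ge\alpha R^I+\frac\alpha\kappa R^{II}\ge\alpha\sum_s\Big[(1-\varepsilon)R_s-\eta_s\big(1-\Lambda_s(\eta_s)\big)\Big].\tag{14}$$

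If the first trial succeeds at store $s$, then $\eta_s(1-\Lambda_s(\eta_s))\le\eta_s=\varepsilon R_s$. Otherwise the preceding trial failed, so $\Lambda_s(\eta_s/(1+\varepsilon))>1$. This implies $\Lambda_s(\eta_s)>1-\ln(1+\varepsilon)\ge1-\varepsilon$, and hence $\eta_s(1-\Lambda_s(\eta_s))\le2\varepsilon R_s$.

In both cases the bracket in (14) is at least $(1-3\varepsilon)R_s$. By Lemma 1, the algorithm earns at least
$$\alpha(1-3\varepsilon)(1-2\varepsilon)R^{LP}\ge(\alpha-5\varepsilon)R^{LP}.$$
Rescaling $\varepsilon$ proves the guarantee. Letting $\varepsilon\to0$ gives $R^{OPT}\ge\alpha R^{LP}$. □

### A.7. Proofs of Theorem 3 and Corollary 1

Run the procedure of Appendix A.3 with $L\equiv1$. Each $N_j(z)$ is then a sum of independent Bernoulli variables, with mean $\mu\le q_j$.

A concave function $\varphi$ on the nonnegative integers satisfies $\varphi(i)\le\varphi(0)+i(\varphi(1)-\varphi(0))$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot increase the expectation of a concave function. Applying this to one summand at a time gives
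$$\mathbb E\min\{N_j(z),q_j\}\ge\mathbb E\min\{\mathrm{Poi}(\mu),q_j\}.$$
The right-hand side vanishes at $\mu=0$. It is concave in $\mu$, since its derivative is $\mathbb P(\mathrm{Poi}(\mu)<q_j)$. At $\mu=q_j$, it equals $q_j(1-q_j^{q_j}e^{-q_j}/q_j!)$. By Stirling's inequality,
$$\mathbb E\min\{N_j(z),q_j\}\ge\Big(1-\frac{q_j^{q_j}e^{-q_j}}{q_j!}\Big)\mu\ge\Big(1-\frac1{\sqrt{2\pi q}}\Big)\mu.$$
Substituting in (6) gives $\mathbb E\Phi\ge(1-1/\sqrt{2\pi q})\sum_sR_s$. The derandomization of Appendix A.3 and Lemma 1 prove Theorem 3, after rescaling $\varepsilon$.

Corollary 1 follows from Theorem 1, and from Theorem 3 with $\varepsilon$ of order $1/\sqrt q$. □
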